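# Two Sharp Thresholds for Certified Quantum Tomography from Random Pauli Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random Pauli expectation values, observed in Gaussian noise of known level $\sigma$, are needed to certify a $d\times d$ quantum state to Frobenius accuracy $\epsilon$. We let $d\to\infty$ and $\epsilon\to0$, with $\sigma$ bounded and $\sigma^2/\epsilon^2=o(d)$. For pure states the minimax stopping time is asymptotic to $d\max\{\log_2d,\,2\sigma^2/\epsilon^2\}$ when $\epsilon=d^{-o(1)}$, and to $d\max\{2\ln d,\,2\sigma^2/\epsilon^2\}$ when $\epsilon^2\le\sigma/d$. The first formula attains the constant in a lower bound of Gross. The second rests on a new lower bound. For ranks $k\le d/2$ that are powers of two, the worst-case threshold for stable recovery of a fixed state is asymptotic to $2kd\ln(kd)$. In an explicit range of small $\sigma$ and $\epsilon$ this is also the optimal stopping time, and it is attained without knowledge of $k$.

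## 1. Introduction

Let $\theta$ be an unknown $d\times d$ density matrix, with $d$ a power of two, and suppose that we observe

$$Y_i=\sqrt d\,\operatorname{tr}(P_i\theta)+\varepsilon_i,\qquad i=1,2,\dots\tag{1}$$

Here the $P_i$ are drawn independently and uniformly from the $d^2$ Pauli matrices, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ errors. A *certificate* decides from the data when to stop, and then returns a matrix that is within $\epsilon$ of $\theta$ with prescribed probability. Carpentier, Eisert, Gross and Nickl [1] constructed a certificate that stops after at most $Ckd(\ln d)^\gamma/\epsilon^2$ measurements when $\theta$ has rank $k$, for unspecified $C$ and $\gamma$. We ask how far this stopping time can be reduced.

Earlier work gives orders of magnitude. Without noise, Gross [2] showed that $O(kd\ln d)$ measurements determine a fixed matrix of rank $k$, and that $(1-o(1))d\log_2d$ are necessary for certain pure stabiliser states. With noise, Liu's restricted isometry theorem [3] gives rate-optimal recovery from $O(kd\ln^6d)$ measurements; see also [4]. Minimax rates up to logarithms are in [5], and the online method of [6] finds a first approximation to a pure state, with constant probability, from $O(d\ln^2d)$ measurements. To our knowledge the worst-case leading constant had not been found for any rank.

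We determine this constant in several regimes, and it turns out to depend on the accuracy. Take pure states and $\sigma=\epsilon\to0$. The optimal stopping time is then asymptotic to $d\log_2d\approx1.44\,d\ln d$ if $\epsilon\ge d^{-0.36}$, so an arbitrary pure state costs no more than an unknown computational basis state. If $\epsilon\le1/d$ it is asymptotic to $2d\ln d$, and the hard examples are small perturbations of one basis state. The second threshold extends to ranks that are powers of two, when the noise is small.

The proofs build on several known ideas. The coupon collector obstruction on a tangent space appears for matrix completion in [7]. Our first estimator uses matrix multiplicative weights [8], applied to tomography in [9]. What is new is a compression of the observables, which improves the constant from $2$ to $1/\ln2$, and a division of the sample according to the size of the responses. The refinement is a randomised Kaczmarz method [10] with the step sizes of [11]. For general rank we sharpen the golfing scheme of [2] and, as in [12], use positivity in place of nuclear norm minimisation. The final test is the residual statistic of [1].

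## 2. The framework

### 2.1 Notation

For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{op}$, and $\|\cdot\|$ is the Euclidean norm. The set of states is $\Theta_+$, and $R^+(k)$ consists of the states of rank at most $k$. The sampling operator is $\mathcal XA=(\sqrt d\langle P_i,A\rangle)_{i\le n}$.

The letter $\eta$ denotes a small fixed positive number. Constants $c,C$ may depend on $\eta$ and on the bound for $\sigma$. "W.h.p." means with probability tending to one. All asymptotic statements are uniform in the state and its rank.

### 2.2 Pauli design and Gaussian errors

We assume the following throughout.

**Condition 1.** $d\to\infty$ and $0<\epsilon\to0$. The noise level $\sigma\ge0$ is known and bounded, and $\sigma^2/\epsilon^2=o(d)$.

For pure states the last requirement is the compressed regime $n=o(d^2)$.

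Pauli matrices are the tensor products of the $2\times2$ matrices $I,\mathsf X,\mathsf Y,\mathsf Z$. A uniformly drawn one satisfies

$$P^2=I,\qquad \mathbb E\langle P,A\rangle P=A/d,\qquad \mathbb E\langle P,A\rangle^2=\|A\|_F^2/d.\tag{2}$$

We write a rescaled observation as $y=Y/\sqrt d=\alpha+\xi$, where $\alpha=\langle P,\theta\rangle\in[-1,1]$, $\xi\sim N(0,\nu^2)$ and $\nu=\sigma/\sqrt d=o(\epsilon)$. Then

$$\mathbb Ey^2\le(1+\sigma^2)/d,\qquad \mathbb E\xi^2y^2\le C\nu^2/d.\tag{3}$$

The linear estimator $M=\frac dm\sum_{i\le m}y_iP_i$ is unbiased, and for each fixed vector $w$,

$$\mathbb E\|(M-\theta)w\|^2\le(1+\sigma^2)\,\frac dm\,\|w\|^2.\tag{4}$$

### 2.3 Tangent spaces

Let $\Pi$ be a projector of rank $k$ and $Q=I-\Pi$. Put

$$T=\{Z=Z^*:QZQ=0\},\qquad T_0=\{Z\in T:\Pi Z\Pi=0\},$$

with orthogonal projections $\mathcal P_T$ and $\pi$. Every Pauli matrix satisfies $\|\pi P\|_F^2\le\|\mathcal P_TP\|_F^2\le2k$. The next two lemmas are proved in the appendix.

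**Lemma 1.** Let $\kappa\le1/(4k)$. For $Z\in T_0$ with $\|Z\|_F\le\kappa$, put

$$\vartheta(Z)=\frac\Pi k+Z+B(Z),\qquad B(Z)=\frac{2\Pi-I}{2k}\Big(\sqrt{I-4k^2Z^2}-I\Big).$$

Then $\vartheta(Z)\in R^+(k)$ and $\pi\vartheta(Z)=Z$, and on this ball

$$\|B(Z)-B(Z')\|_{S_1}\le Ck\kappa\|Z-Z'\|_F.\tag{5}$$

If $k=1$, every pure state within Frobenius distance $\kappa$ of $\Pi$ has this form.

**Lemma 2.** a) If $n\ge(1+\eta)2kd\ln(kd)$, then w.h.p. $\|\mathcal XZ\|^2/n\ge c\|Z\|_F^2$ for all $Z\in T$.

b) If $n\ge d$, then $\beta:=\sup\{\|\mathcal XA\|^2/n:\|A\|_{S_1}\le1\}=O_P(\ln^6d)$.

## 3. Main results

### 3.1 Optimal stopping times

**Definition 1.** Fix $0<\delta<1/2$. A *certificate* is a finite stopping time $\hat n$ together with an estimator $\hat\theta$ based on the first $\hat n$ observations, both possibly randomised, such that

$$\mathbb P_\theta(\|\hat\theta-\theta\|_F\le\epsilon)\ge1-\delta\quad\text{for every }\theta\in\Theta_+.$$

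Let $n^*(k)$ be the least $n$ for which some certificate satisfies $\mathbb P_\theta(\hat n\le n)\ge1-\delta$ for every $\theta\in R^+(k)$.

Validity is thus required for states of every rank.

**Theorem 1.** Assume Condition 1.

a) If $\ln(1/\epsilon)=o(\ln d)$, then $n^*(1)\sim d\max\{\log_2d,\ 2\sigma^2/\epsilon^2\}$.

b) If $\epsilon^2\le\sigma/d$, then $n^*(1)\sim d\max\{2\ln d,\ 2\sigma^2/\epsilon^2\}$.

c) In all cases $n^*(1)$ lies between these two expressions, up to factors $1+o(1)$.

**Theorem 2.** Assume Condition 1. Let $K\le d$ and $\sigma\le\epsilon/(\sqrt K\ln^5d)$. For every $\eta>0$ and all large $d$ there is one certificate such that, for every $k\le K$ and $\theta\in R^+(k)$, w.h.p.

$$\hat n\le(1+\eta)\,2kd\ln(kd).$$

If moreover $k\le\min(K,d/2)$ is a power of two and $\sigma\ge k^2d\epsilon^2$, then $n^*(k)\sim2kd\ln(kd)$.

Both conditions on $\sigma$ hold for all ranks when $d^3\epsilon^2\le\sigma\le\epsilon/d$ and $d$ is large.

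### 3.2 Lower bounds

The lower bounds already hold for estimation with known rank. Define

$$p_n(k)=\sup_{\hat\theta}\inf_{\theta\in R^+(k)}\mathbb P_\theta(\|\hat\theta-\theta\|_F\le\epsilon),$$

where $\hat\theta$ ranges over estimators based on $n$ observations.

**Theorem 3.** Assume Condition 1, let $0<\eta<1$, and let $k\le d/2$ be a power of two. Then $p_n(k)\to0$ in each of the following cases.

a) $k\epsilon^2<1/2$, $d/k\to\infty$ and $n\le(1-\eta)kd\log_2(d/k)$.

b) $k\sigma=O(1)$, $\Lambda:=\min\{kd,\ \sigma/(k\epsilon^2)\}\to\infty$ and $n\le(1-\eta)2kd\ln\Lambda$.

c) $k=1$, $\sigma>0$ and $n\le(1-\eta)2d\sigma^2/\epsilon^2$.

Part a) is the example of [2] tensored with a maximally mixed state. Part c) is a parametric efficiency bound. Part b) is the new obstruction.

### 3.3 Estimation of a pure state

**Theorem 4.** Assume Condition 1 and let $\eta>0$. There is an estimator with values in $R^+(1)$ that is w.h.p. within $\epsilon$ of $\theta$, uniformly in $\theta\in R^+(1)$, in each of the following cases.

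a) $n\ge(1+\eta)\,d\max\{\log_2d,\ 2\ln\epsilon^{-2}+2\sigma^2/\epsilon^2\}$.

b) $n\ge(1+\eta)\,d\max\{2\ln d,\ 2\sigma^2/\epsilon^2\}$.

By the proof of Theorem 1, part a) also gives $n^*(1)\sim d\log_2d$ whenever $\epsilon\ge d^{-0.36}$ and $\sigma^2/\epsilon^2=o(\ln d)$.

### 3.4 Stable recovery at any rank

**Theorem 5.** Let $0<\eta<1$.

a) Let $k\le d$, $\theta\in R^+(k)$ and $n=\lceil(1+\eta)2kd\ln(kd)\rceil$. Then w.h.p.

$$\|\theta'-\theta\|_F\le\sqrt k\,(\ln d)^4\,\frac{\|\mathcal X(\theta'-\theta)\|}{\sqrt n}\qquad\text{for all }\theta'\in\Theta_+.$$

b) Let $k\le d/2$ be a power of two and $n\le(1-\eta)2kd\ln(kd)$. There is a fixed $\theta\in R^+(k)$ for which, w.h.p., this inequality fails on $R^+(k)$ with every finite constant in place of $\sqrt k(\ln d)^4$.

### 3.5 Conclusions

In the regimes of Theorems 1a), 1b) and the second part of Theorem 2, no further first-order improvement of the stopping time of [1] is possible in model (1).

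Some cases remain open. For pure states with polynomially small $\epsilon$ and $\epsilon^2>\sigma/d$, our bounds can differ by a factor of up to $2\ln2$. In particular, we do not show that $(1+o(1))d\log_2d$ noiseless measurements give exact recovery. For $k\ge2$ we obtain the exact stopping time only under the conditions of Theorem 2. We do not treat unknown variance, binomial errors or adaptively chosen observables.

## 4. Proofs

### 4.1 Proof of Theorems 1 and 2

Definition 1 implies $p_{n^*(k)}(k)\ge1-2\delta$. All the lower bounds therefore follow from Theorem 3, passing to subsequences on which one term of the maximum dominates. In Theorem 1b) we have $\Lambda=d$. In Theorem 2 we have $\Lambda=kd$, and $k^2d\epsilon^2\le\sigma\le\epsilon$ gives $k\sigma\le1$.

For the upper bounds we test a candidate $\tilde\theta\in R^+(k)$ on $m$ fresh observations, and accept it if

$$\frac1m\|Y-\mathcal X\tilde\theta\|^2-\sigma^2\le(1-\eta)\epsilon^2.$$

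**Lemma 3.** Let $\theta\in\Theta_+$, $\ell=\|\tilde\theta-\theta\|_F$ and $V=7kd+6\sigma^4/\epsilon^4$. If $\ell>\epsilon$, acceptance has probability at most $e^{-\eta^2m/(2V)}$. If $\ell^2\le(1-2\eta)\epsilon^2$, rejection has probability at most $V/(\eta^2m)$.

*Proof.* The matrix $\Delta=\theta-\tilde\theta$ has trace zero and at most $k$ negative eigenvalues. Hence $\|\Delta\|_{S_1}\le2\sqrt k\,\ell$, a known inequality (compare [5]). So $u=\sqrt d\langle P,\Delta\rangle$ satisfies $\mathbb Eu^2=\ell^2$ and $u^2\le4kd\ell^2$. The squared residual $(u+\varepsilon)^2$ has mean $\ell^2+\sigma^2$ and second moment at most

$$4kd\ell^4+6\sigma^2\ell^2+3\sigma^4\le V\max(\ell,\epsilon)^4.$$

An average of $m$ i.i.d. nonnegative variables with second moment $v$ falls $t$ below its mean with probability at most $e^{-mt^2/(2v)}$. Taking $t=\eta\ell^2$ gives the first claim. The second is Chebyshev's inequality. ∎

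If no candidate is accepted, we return the linear estimator $M$ from a further sample. By (4), this sample can be taken large enough that the error exceeds $\epsilon$ with probability at most $\delta/2$.

For Theorem 1, apply Theorem 4 with accuracy $\sqrt{1-2\eta}\,\epsilon$ and the least admissible $n$. Test the result on $m=\lceil\eta n\rceil$ observations. Condition 1 gives $V/m\to0$. The procedure is therefore a certificate for large $d$, and for pure $\theta$ it stops w.h.p. at time $n+m$. Now let $\eta\downarrow0$.

For Theorem 2, let $k_j$ run through the $O(\ln d)$ distinct values of $\min(K,\lfloor(1+\eta)^j\rfloor)$, $j\ge0$, and put $n_j=\lceil(1+\eta)2k_jd\ln(k_jd)\rceil$. Let $\tilde\theta_j$ be a least squares estimator over $R^+(k_j)$ from the first $n_j$ observations. Test it on the next $\lceil\eta n_j\rceil$, and stop at the first acceptance. Each false acceptance has probability at most $d^{-c}$, so this is a certificate for large $d$.

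If $\theta\in R^+(k)$, choose $j$ with $k\le k_j\le(1+\eta)k$. W.h.p.

$$\|\mathcal X(\tilde\theta_j-\theta)\|\le2\|\varepsilon\|\le3\sigma\sqrt{n_j}.$$

Theorem 5a) then gives $\|\tilde\theta_j-\theta\|_F=o(\epsilon)$, so w.h.p. the procedure stops by test $j$. Rescaling $\eta$ completes the proof. ∎

### 4.2 Proof of Theorem 3

Write $\mathbb C^d=\mathbb C^k\otimes\mathbb C^{d/k}$, and let $(e_a)$ be the standard basis of the second factor, indexed by binary words. In each part we bound the success probability averaged over a prior.

**a)** Take the uniform prior on the states $k^{-1}I_k\otimes e_ae_a^*$. Their mutual distance is $\sqrt{2/k}>2\epsilon$. A Pauli matrix has expectation zero in all of them unless it is $I_k\otimes P'$ with $P'$ diagonal. That happens with probability $1/(kd)$, and the expectation is then $\pm1$.

W.h.p. the design contains $l\le(1-\eta/2)\log_2(d/k)$ such draws. Given the design, the $d/k$ states produce at most $2^l$ distinct laws. The success probability is thus at most $2^lk/d\to0$.

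**b)** Let $\Pi=I_k\otimes e_0e_0^*$. An orthonormal basis of $T_0$ is

$$F_j=(2k)^{-1/2}\,U\otimes(\zeta e_ae_0^*+\bar\zeta e_0e_a^*),\qquad j=(U,a,\zeta),$$

where $U$ is a Pauli matrix on $\mathbb C^k$, $a\ne0$ and $\zeta\in\{1,i\}$. It has $D=2k(d-k)\ge kd$ elements.

A Pauli matrix on $\mathbb C^{d/k}$ maps $e_0$ to $\pm\zeta e_a$ for exactly one pair $(a,\zeta)$. The word $a$ marks its factors $\mathsf X$ and $\mathsf Y$, and $\zeta$ records the parity of the number of factors $\mathsf Y$. Each pair with $a\ne0$ arises from $d/(2k)$ matrices. Consequently the events $\{\langle P,F_j\rangle\ne0\}$ are disjoint, and each has probability $p=1/(2kd)$.

Let $J=\{j:\mathcal XF_j=0\}$. For large $d$,

$$\mu:=\mathbb E|J|=D(1-p)^n\ge\tfrac12D\Lambda^{\eta-1}\ge\tfrac12\Lambda^\eta\to\infty.\tag{6}$$

Since $(1-2p)^n\le(1-p)^{2n}$, we have $\operatorname{Var}|J|\le\mu$. Hence $|J|\ge\mu/2$ w.h.p.

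Set $\kappa^2=\epsilon^2\Lambda^{1-\eta/2}$ and $\tau^2=\kappa^2/D$. Then

$$k\kappa^2/\sigma\le\Lambda^{-\eta/2},\qquad k\kappa\to0,\qquad \epsilon^2/\tau^2=o(\mu).\tag{7}$$

The prior is $\theta_\omega=\vartheta(\tau\sum_j\omega_jF_j)$, with independent uniform signs $\omega_j$. We condition on the design and on $\omega_{J^c}$, and let $\mathcal I$ be the mutual information between $\omega_J$ and $Y$. Write $\omega^j$ for $\omega$ with sign $j$ reversed. Since the signs are independent,

$$\mathcal I\le\sum_{j\in J}I(\omega_j;Y\mid\omega_{J\setminus j})\le\sum_{j\in J}\mathbb E_{\omega_J}\frac{\|\mathcal X(\theta_\omega-\theta_{\omega^j})\|^2}{2\sigma^2}.$$

For $j\in J$ only the difference of the terms $B$ contributes. By (5) its Frobenius norm is at most $Ck\kappa\tau$. Given $j\in J$, the $P_i$ are independent with density at most $2$ relative to the uniform law. So (2) and (7) give

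$$\mathbb E\mathcal I\le C\mu\,\frac{nk^2\kappa^2\tau^2}{\sigma^2}=C\mu\,\frac nD\Big(\frac{k\kappa^2}\sigma\Big)^2\le C\mu\Lambda^{-\eta}\ln\Lambda=o(\mu).$$

Suppose that $\theta_\omega$ and $\theta_{\omega'}$ are both within $\epsilon$ of one matrix. Applying $\pi$ shows that $\omega$ and $\omega'$ differ in at most $\epsilon^2/\tau^2=o(\mu)$ places. When $|J|\ge\mu/2$, any fixed answer is therefore correct for at most a fraction $2^{-|J|/2}$ of the vectors $\omega_J$. Fano's inequality bounds the conditional success probability by $C(\mathcal I+\ln2)/\mu$, whose expectation tends to zero.

**c)** Keep this notation with $k=1$, so that $D=2d-2$. Put $\kappa^2=2\epsilon^2/\eta$, and let $Z\in T_0$ have independent $N(0,\kappa^2/D)$ coordinates. Take $\theta=\vartheta(Z)$ if $\|Z\|_F\le2\kappa$, which holds w.h.p., and $\theta=\Pi$ otherwise. It suffices to show that the event $\mathcal E=\{\|\pi\hat\theta-Z\|_F\le\epsilon\}$ has vanishing probability.

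Let $\mathbb Q$ be the joint law of $Z$ and the data when $\Pi+Z$ replaces $\theta$ in (1). By (5) and Gaussian concentration, $\mathbb E\|\theta-\Pi-Z\|_F^2=o(\epsilon^2)$. Thus

$$KL(\mathbb P,\mathbb Q)=o(n\epsilon^2/\sigma^2)=o(d).$$

Under $\mathbb Q$ the posterior of $Z$ is Gaussian. As $\|\pi P_i\|_F^2\le2$, the eigenvalues $\lambda_j$ of its precision have average at most $\bar\lambda=D/\kappa^2+2dn/(D\sigma^2)$. For $t>0$, Markov's and Jensen's inequalities bound the posterior mass of any ball of radius $\epsilon$ by

$$e^{t\epsilon^2/2}\prod_j(1+t/\lambda_j)^{-1/2}\le e^{t\epsilon^2/2}(1+t/\bar\lambda)^{-D/2}.$$

Here $u:=\bar\lambda\epsilon^2/D\le1-\eta/2+o(1)$. The choice $t=\bar\lambda(1/u-1)$ gives $\mathbb Q(\mathcal E)\le(ue^{1-u})^{D/2}\le e^{-cd}$. Therefore

$$\mathbb P(\mathcal E)\le\frac{KL(\mathbb P,\mathbb Q)+\ln2}{cd}\to0.\qquad∎$$

### 4.3 Proof of Theorem 4a)

It suffices to prove the claim for $\eta\le1/10$ with $1+C_0\eta$ in place of $1+\eta$, where $C_0$ is absolute. Write $\theta=\psi\psi^*$. We use three auxiliary samples, each of size $m=\lceil\eta d\ln d\rceil$, and a main sample of size at least $n_1=\lceil(1+3\eta)d\log_2d\rceil$.

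Call an observation *large* if $|y|>\eta$. By (3) this has probability $q=O(1/d)$. In the main sample, *mark* every large observation, and mark each of the others independently with probability $\eta$. Step I uses only the marked observations. The rest remain available for Step III, which is why the two costs combine as a maximum.

**STEP I: a consistent estimator.** Compute $M$ from the first auxiliary sample, and let $\Gamma$ be its spectral projector for $[1/2,\infty)$. The spectral theorem gives $\|(I-\Gamma)\psi\|\le2\|(M-I)\psi\|$ and $\|\Gamma w\|\le2\|Mw\|$. Use the second bound for $w\perp\psi$. Together with (4), this gives for every fixed $w$

$$\mathbb E\|(\Gamma-\theta)w\|^2\le C\|w\|^2/\ln d.\tag{8}$$

The rank of $\Gamma$ may be large. Its role is to make $\psi$ an approximate eigenvector of $\Gamma P\Gamma$, with eigenvalue $\alpha$.

Let $\bar y$ be $y$ clipped to $[-1,1]$. Give each observation of the main sample the weight

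$$s=\begin{cases}(1-\eta)\bar y&\text{if it is large},\\(1-\eta)y/\eta&\text{if it is marked and not large},\\0&\text{otherwise.}\end{cases}$$

Then $|s|\le1-\eta$, $\mathbb Es^2\le C/d$ and $\mathbb E[s\mid P,y]=(1-\eta)\bar y$. Since $|y-\bar y|\le|\xi y|$, equations (2), (3) and the Cauchy–Schwarz inequality yield

$$\mathbb E\,s\langle P,A\rangle=(1-\eta)\langle\theta,A\rangle/d+O(d^{-3/2}\|A\|_F).\tag{9}$$

We claim that

$$\mathbb E\ln(1+s\alpha)\ge(\ln2)\,\mathbb Es\alpha-o(1/d)=\frac{(1-\eta)\ln2-o(1)}d.\tag{10}$$

To see this, condition on $P$. If $|\alpha|>d^{-1/4}$, then $s\alpha\ge0$ except with probability $e^{-c\sqrt d}$. We use $\ln(1+x)\ge x\ln2$ on $[0,1]$, and $\ln(1+s\alpha)\ge\ln\eta$ on the exceptional event. If $|\alpha|\le d^{-1/4}$, then $\ln(1+s\alpha)\ge s\alpha-Cd^{-1/2}s^2$, and $\mathbb E[s\alpha\mid P]\ge0$ by symmetry of the noise. Averaging over $P$ proves (10).

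Now put $G=\ln(I+s\Gamma P\Gamma)$. For $|x|\le1$, Taylor's formula gives

$$\ln(1+sx)\ge\ln(1+s\alpha)+\frac{s(x-\alpha)}{1+s\alpha}-\frac{s^2(x-\alpha)^2}{2\eta^2}.$$

Integrating against the spectral measure of $\Gamma P\Gamma$ at $\psi$,

$$\psi^*G\psi\ge\ln(1+s\alpha)-\frac{|s|}\eta\,|\langle P,\Gamma\theta\Gamma-\theta\rangle|-\frac{s^2}{2\eta^2}\|(\Gamma P\Gamma-\alpha)\psi\|^2.$$

Both error terms have expectation $o(1/d)$. For the first, use Cauchy–Schwarz, (2), (8) and $\|\Gamma\theta\Gamma-\theta\|_F\le2\|(\Gamma-\theta)\psi\|$. For the second, write

$$(\Gamma P\Gamma-\alpha)\psi=\Gamma P(\Gamma-\theta)\psi+(\Gamma-\theta)P\psi$$

and apply (8) conditionally on $(P,s)$, which is independent of $\Gamma$. Hence

$$\mathbb E[\psi^*G\psi\mid\Gamma]\ge\frac{(1-\eta)\ln2-o_P(1)}d.\tag{11}$$

From the first $n_1$ observations of the main sample define

$$H_t=\sum_{i\le t}G_i,\qquad\rho_t=\frac{\Gamma e^{H_t}\Gamma}{\operatorname{tr}e^{H_t}},\qquad\bar\rho=\frac1{n_1}\sum_{t=0}^{n_1-1}\rho_t.$$

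Each $\rho_t$ is positive semidefinite with trace at most one. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives

$$\operatorname{tr}e^{H_t}\le(1+s_t\langle P_t,\rho_{t-1}\rangle)\operatorname{tr}e^{H_{t-1}}.$$

It follows that

$$\sum_{t\le n_1}\psi^*G_t\psi\le\ln\operatorname{tr}e^{H_{n_1}}\le\ln d+\sum_{t\le n_1}s_t\langle P_t,\rho_{t-1}\rangle.$$

In both sums the terms are bounded by $C|s_t|$. Each sum therefore differs from the sum of its conditional means by a martingale of variance $O(\ln d)$. By (9) and (11),

$$(1-\eta)\frac{n_1}d\big(\ln2-\langle\theta,\bar\rho\rangle\big)\le(1+o_P(1))\ln d.$$

Since $(1-\eta)n_1/d\ge(1+\eta)\log_2d$, w.h.p. $\langle\theta,\bar\rho\rangle\ge\eta/2$.

Compute a linear estimator $M'$ from the second auxiliary sample. By (4), $\|(M'-\theta)\bar\rho^{1/2}\|_F=O_P(\ln^{-1/2}d)$, and so

$$\|M'\bar\rho M'-\langle\theta,\bar\rho\rangle\theta\|_F=O_P(\ln^{-1/2}d).$$

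Let $\Pi$ project onto a leading eigenvector of $M'\bar\rho M'$. By the Davis–Kahan theorem, w.h.p. $\|\Pi-\theta\|_F\le\kappa:=\ln^{-1/4}d$.

**STEP II: correcting for the missing large observations.** Apply Lemma 1 at $\Pi$. Let $\mathcal B$ be the ball of radius $\kappa$ in $T_0$, and write $\theta=\vartheta(Z_*)$. For $Z\in\mathcal B$ put $e=Z-Z_*$ and $b=B(Z)-B(Z_*)$. To an observation associate

$$g(Z)=\big(y-\langle P,\vartheta(Z)\rangle\big)\pi P=\big(\xi-\langle\pi P,e\rangle-\langle P,b\rangle\big)\pi P.\tag{12}$$

Since $\pi b=0$, we have $\mathbb Eg(Z)=-e/d$.

Let $h(Z)$ be the average of $g(Z)1\{|y|>\eta\}$ over the third auxiliary sample, and let $\bar h(Z)$ be its mean. By (3), $\mathbb E\xi^21\{|y|>\eta\}\le C\nu^2/d$. With $q=O(1/d)$ this gives $\|\bar h(Z)\|_F\le C(\|e\|_F+\nu)/d$.

We bound $h-\bar h$ using the three terms of (12).

- The first contributes $O_P(\nu/\sqrt{dm})$.
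- The second is a random linear operator applied to $e$. Its Hilbert–Schmidt norm is $O_P(\sqrt{q/m})$.
- The third contributes $O_P(\kappa/d)\|e\|_F$, by (5) and because the proportion of large observations is $O_P(1/d)$.

Thus w.h.p., for all $Z\in\mathcal B$,

$$\|h(Z)-\bar h(Z)\|_F\le\sqrt\kappa\,(\|e\|_F+\nu)/d.$$

Now condition on the auxiliary samples and on the positions and values of the marked observations, and restrict to the events above. The unmarked observations are then i.i.d., with the law of $(P,y)$ given $|y|\le\eta$. Write $\mathbb E'$ for expectation under this conditioning, and put $f=g+h$. We have $\mathbb E'g=(\mathbb Eg-\bar h)/(1-q)$ and $\mathbb E\|g\|_F^2\le2(\sigma^2+\|e+b\|_F^2)/d$. Hence, uniformly on $\mathcal B$,

$$\|d\,\mathbb E'f(Z)+e\|_F\le o(1)(\|e\|_F+\nu),\qquad\mathbb E'\|f(Z)\|_F^2\le\frac{2+o(1)}d(\|e\|_F^2+\sigma^2).\tag{13}$$

**STEP III: refinement.** Define deterministic sequences by

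$$a_0=1,\qquad\gamma_t=\frac{a_t}{a_t+\sigma^2},\qquad a_{t+1}=a_t-\frac{1-\eta}{2d}\gamma_ta_t.$$

Let $n_2$ be the first $t$ with $a_t\le\epsilon^2/\eta$. The function $a\mapsto\ln(1/a)+\sigma^2/a$ is convex, so it increases by at least $(1-\eta)/(2d)$ at each step. Therefore

$$n_2\le1+\frac{2d}{1-\eta}\big(\ln\epsilon^{-2}+\eta\sigma^2/\epsilon^2\big).$$

Start at $Z_0=0$. Let $Z_{t+1}$ be the projection onto $\mathcal B$ of $Z_t+\frac{\gamma_t}2f(Z_t)$, using a new unmarked observation at each step. By (13), $u_t=\mathbb E'\|Z_t-Z_*\|_F^2$ satisfies

$$u_{t+1}\le u_t-\frac{\gamma_t}d\big(u_t-o(1)(u_t+\nu^2)\big)+\frac{(1+o(1))\gamma_t^2}{2d}(u_t+\sigma^2).$$

The right side increases with $u_t$. For $t<n_2$ we have $\nu^2\le a_t$, so its value at $u_t=a_t$ is at most $a_{t+1}$. By induction $u_{n_2}\le\epsilon^2/\eta$. Thus $Z=Z_{n_2}$ has error $\|e\|_F=O_P(\epsilon)$.

Finally take $n_3=m+\lceil(1+\eta)2d\sigma^2/\epsilon^2\rceil$ further unmarked observations. Let $\hat Z$ be the projection onto $\mathcal B$ of $Z+\frac d{n_3}\sum_if_i(Z)$. Before the projection, its error is

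$$(e+d\,\mathbb E'f)-\frac d{n_3}\sum_i(V_i-\mathbb E'V)+\frac d{n_3}\sum_i(U_i-\mathbb E'U),$$

where $V=\langle P,e+b\rangle\pi P$ and $U=\xi\pi P$. The first term is $o_P(\epsilon)$ by (13). So is the second, whose conditional mean square is $O(d\|e\|_F^2/n_3)$.

For the third term, the covariance $\Sigma$ of $U$ is at most $\nu^2/((1-q)d)$ times the identity on $T_0$, and $\dim T_0<2d$. The squared norm of this term therefore has mean at most $2d\sigma^2/((1-q)n_3)$. Its variance is at most

$$(d/n_3)^4\big(Cn_3\nu^4+2n_3^2\operatorname{tr}\Sigma^2\big)=O(\epsilon^4/d).$$

It follows that $\|\hat Z-Z_*\|_F^2\le\epsilon^2/(1+\eta)+o_P(\epsilon^2)$. By (5), $\vartheta(\hat Z)$ is w.h.p. within $\epsilon$ of $\theta$.

A main sample of size $\max\{n_1,\lceil(n_2+n_3)/(1-2\eta)\rceil\}$ contains enough unmarked observations w.h.p. Adding the $3m$ auxiliary observations gives the required total. ∎

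### 4.4 Proof of Theorem 4b)

We may assume $\eta\le1$. Put $\epsilon_1=d^{-\eta/8}$. Part a), with $\eta/2$, provides a pure state $\tilde\theta$ that is w.h.p. within $\max(\epsilon,\epsilon_1)$ of $\theta$. This settles the case $\epsilon\ge\epsilon_1$.

If $\epsilon<\epsilon_1$, let $\hat\theta$ be a least squares estimator, from the same $n$ observations, over the pure states within $3\epsilon_1$ of $\tilde\theta$. Apply Lemma 1 at $\Pi=\theta$. Then w.h.p. $\hat\theta=\vartheta(\hat Z)$ with $\|\hat Z\|_F\le4\epsilon_1$. Put

$$\mathcal R=\tfrac1n\pi\mathcal X^*\mathcal X|_{T_0},\qquad N=\tfrac1n\mathcal X^*\varepsilon,\qquad Z^\circ=\mathcal R^{-1}\pi N.$$

By Lemma 2a), w.h.p. $\mathcal R\succeq cI$. Also $\mathbb E\operatorname{tr}(\mathcal R-I)^2\le4d^2/n=o(d)$. Together these give $\operatorname{tr}\mathcal R^{-1}=(1+o_P(1))2d$. Given the design, $Z^\circ$ is centred Gaussian with covariance $\sigma^2\mathcal R^{-1}/n$. So

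$$\|Z^\circ\|_F^2=(1+o_P(1))\frac{2d\sigma^2}n\le(1+o_P(1))\frac{\epsilon^2}{1+\eta}.$$

In particular, $\vartheta(Z^\circ)$ is w.h.p. feasible in the least squares problem.

The Gaussian series bound [13, Theorem 1.2] gives $\mathbb P(\|N\|_{op}>t)\le2de^{-nt^2/(2d\sigma^2)}$, so $\|N\|_{op}=O_P(\epsilon_1\sqrt{\ln d})$. Expand the criterion, using $\|B(Z)\|_{S_1}\le C\|Z\|_F^2$. For $\|Z\|_F\le4\epsilon_1$,

$$\tfrac1n\|Y-\mathcal X\vartheta(Z)\|^2=\text{const}+\langle Z-Z^\circ,\mathcal R(Z-Z^\circ)\rangle+O(\beta\epsilon_1+\|N\|_{op})\|Z\|_F^2.$$

The last coefficient is $o_P(1)$ by Lemma 2b). Comparing the values at $\hat Z$ and $Z^\circ$ gives $\|\hat Z-Z^\circ\|_F=o_P(1)\|Z^\circ\|_F$. By (5), w.h.p. $\|\hat\theta-\theta\|_F\le\epsilon$. ∎

### 4.5 Proof of Theorem 5

For part b), take $\theta=\Pi/k$ with $\Pi$ as in Section 4.2. The calculation (6), with $kd$ in place of $\Lambda$, shows that w.h.p. $\mathcal XF_j=0$ for some $j$. The state $\theta'=\vartheta(tF_j)$ is then at distance at least $|t|$ from $\theta$, while $\mathcal X(\theta'-\theta)=O(t^2)$ as $t\to0$.

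For part a), fix a projector $\Pi$ of rank $k$ with $\Pi\theta=\theta$. We construct $W=\sum_{i\le n}w_iP_i$ such that

$$QWQ\preceq(1-c)Q\ \text{ w.h.p.},\qquad\|\Pi-\mathcal P_TW\|_F=O_P(d^{-\eta/8}),\qquad\sum_iw_i^2=O_P(1/\ln d).\tag{14}$$

**STEP I: the first approximation.** Use $n_1=\lceil(2+\eta)kd\ln d\rceil$ draws. Put

$$L=\frac{n_1}{kd},\qquad a_i=\frac{\langle P_i,\Pi\rangle}k\in[-1,1],\qquad W_1=\frac1L\sum_{i\le n_1}a_iP_i.$$

By (2), $\mathbb EaP=\Pi/(kd)$ and $\mathbb Ea^2=1/(kd)$. Hence $\sum a_i^2=L+O_P(\sqrt L)$ and $\mathbb E\|\Pi-\mathcal P_TW_1\|_F^2\le2k/L$.

Since $P^2=I$,

$$e^{aP}=\frac{\sinh a}a\big((a\coth a)I+aP\big)\preceq e^{a^2/6}\big((1+a^2/3)I+aP\big).$$

Thus $\ln\mathbb Ee^{aP-a^2I/6}\preceq(I/3+\Pi)/(kd)$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+A}\le\operatorname{tr}e^{H+\ln\mathbb Ee^A}$ for fixed Hermitian $H$ and random Hermitian $A$ [13, Corollary 3.3]. Applying this $n_1$ times,

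$$\mathbb E\operatorname{tr}\exp\Big(L(W_1-\Pi)-\Big(\frac L3+\frac16\sum_ia_i^2\Big)I\Big)\le d.$$

Markov's inequality now yields

$$W_1-\Pi\preceq\Big(\frac12+\frac1{2+\eta}+o_P(1)\Big)I.\tag{15}$$

**STEP II: removing the residual.** Given $r_0\in T$ and $0<\gamma\le1$, use fresh draws to set

$$w_t=\frac\gamma{2k}\langle P_t,r_{t-1}\rangle,\qquad r_t=r_{t-1}-w_t\mathcal P_TP_t.$$

As $\|\mathcal P_TP_t\|_F^2\le2k$, we have $\|r_t\|_F^2\le\|r_{t-1}\|_F^2-2kw_t^2/\gamma$. Consequently

$$\mathbb E\|r_t\|_F^2\le e^{-\gamma t/(2kd)}\|r_0\|_F^2,\qquad\sum_tw_t^2\le\frac{\gamma\|r_0\|_F^2}{2k},\qquad|w_t|\le\frac{\gamma\|r_0\|_F}{\sqrt{2k}}.$$

The matrices $w_tQP_tQ$ are martingale differences, because $Qr_{t-1}Q=0$. We use the matrix Freedman inequality [14]: for increments bounded by $b$, the probability that the sum has norm at least $x$ while its predictable quadratic variation has norm at most $v$ is at most $2d\exp(-x^2/(2v+2bx/3))$. Here the norm of that variation has mean at most $\mathbb E\sum_tw_t^2$. Therefore

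$$\Big\|\sum_tw_tQP_tQ\Big\|_{op}=O_P\big(\sqrt{\gamma\ln d}+\gamma\ln d\big)\frac{\|r_0\|_F}{\sqrt k}.\tag{16}$$

We run this recursion twice.

1. Start from $\Pi-\mathcal P_TW_1$, with $\gamma=\ln^{-3/4}d$, for $\lceil\frac\eta4kd\ln d\rceil$ steps. Then (16) is $O_P(\ln^{-1/4}d)$, and the squared norm of the residual becomes $O_P(k\exp(-\frac\eta8\ln^{1/4}d))$.
2. Continue from that residual, with $\gamma=1$, for $\lceil2kd(\ln k+\frac\eta4\ln d)\rceil$ steps. Then (16) is again $o_P(1)$, and the squared norm of the residual becomes $O_P(d^{-\eta/4})$.

Let $W$ be $W_1$ plus all the terms $w_tP_t$. With (15), this proves (14). The number of draws used is at most

$$kd\big((2+\tfrac74\eta)\ln d+2\ln k\big)+3\le n.$$

**STEP III: stability.** For $\theta'\in\Theta_+$ write $\Delta=\theta'-\theta=Z+S$, with $Z\in T$ and $S=Q\theta'Q\succeq0$. Put $x=\|\mathcal X\Delta\|/\sqrt n$. All random factors below are independent of $\theta'$.

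Since $\operatorname{tr}\Delta=0$, we have $\langle\Pi,Z\rangle=-\operatorname{tr}S$. So (14) gives

$$c\operatorname{tr}S\le|\langle W,\Delta\rangle|+O_P(d^{-\eta/8})\|Z\|_F,\qquad|\langle W,\Delta\rangle|\le\Big(\frac nd\sum_iw_i^2\Big)^{1/2}x=O_P(\sqrt k)\,x.$$

Lemma 2 gives $\|Z\|_F\le C(x+\sqrt\beta\operatorname{tr}S)$. As $d^{-\eta/8}\sqrt\beta=o_P(1)$, these inequalities imply $\operatorname{tr}S\le O_P(\sqrt k)\,x$. Finally,

$$\|\Delta\|_F\le\|Z\|_F+\operatorname{tr}S\le O_P(\sqrt k\ln^3d)\,x.\qquad∎$$

## 5. Appendix

### 5.1 Proof of Lemma 1

The involution $2\Pi-I$ anticommutes with $Z$ and commutes with $Z^2$. Hence

$$2k\vartheta(Z)-I=2kZ+(2\Pi-I)\sqrt{I-4k^2Z^2}$$

is a Hermitian involution. So $k\vartheta(Z)$ is a projector, and by continuity its rank is $k$. The matrix $B(Z)$ commutes with $\Pi$, which gives $\pi\vartheta(Z)=Z$.

For (5), expand the square root in its power series and use $\|Z^{2j}-Z'^{2j}\|_{S_1}\le2j\kappa^{2j-1}\|Z-Z'\|_F$.

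Let $k=1$ and $\Pi=vv^*$. A pure state within $\kappa$ of $\Pi$ has a unit vector $v\cos t+w\sin t$, with $w\perp v$ of unit length and $0\le t<\pi/4$. Substitution shows that the state equals $\vartheta(Z)$ for $Z=\sin t\cos t\,(wv^*+vw^*)$, and $\|Z\|_F\le\kappa$. ∎

### 5.2 Proof of Lemma 2

a) The operators $Z\mapsto(2k)^{-1}\langle P_i,Z\rangle\mathcal P_TP_i$ on $T$ are positive semidefinite with norm at most one. Their sum has mean $\lambda I$, where $\lambda=n/(2kd)$, and $\dim T\le2kd$. By the matrix Chernoff bound [13, Theorem 1.1], the least eigenvalue of the sum is below $c\lambda$ with probability at most $2kd\exp(-\lambda(1-c+c\ln c))$. This tends to zero for small enough $c=c(\eta)$.

b) Liu [3, Theorem 2.1 and equation (13)] shows that for a sample of size $n_0=\lceil Cd\ln^6d\rceil$,

$$\mathbb E\sup_{\|v\|=1}\|\mathcal X(vv^*)\|^2\le3n_0.$$

The Hermitian nuclear unit ball is the convex hull of the matrices $\pm vv^*$. Covering $n$ observations by $\lceil n/n_0\rceil$ such samples gives $\mathbb E\beta\le3(1+n_0/n)$. ∎

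## References

[1] A. Carpentier, J. Eisert, D. Gross and R. Nickl. Uncertainty quantification for matrix compressed sensing and quantum tomography problems. arXiv:1504.03234.

[2] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57 (2011). arXiv:0910.1879.

[3] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *Adv. Neural Inf. Process. Syst.* 24 (2011). arXiv:1103.2816.

[4] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity, and efficient estimators. *New J. Phys.* 14 (2012).

[5] D. Xia. Estimation of low rank density matrices by Pauli measurements. *Electron. J. Stat.* 11 (2017). arXiv:1610.04811.

[6] J.-F. Cai, Y. Jiao, Y. Li, X. Lu, J. Z. Yang and J. You. Online quantum state tomography via stochastic gradient descent. arXiv:2507.07601.

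[7] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9 (2009).

[8] K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.* 6 (2005).

[9] A. Youssry, C. Ferrie and M. Tomamichel. Efficient online quantum state estimation using a matrix-exponentiated gradient method. arXiv:1807.01852.

[10] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15 (2009).

[11] N. F. Marshall and O. Mickelin. An optimal scheduled learning rate for a randomized Kaczmarz algorithm. arXiv:2202.12224.

[12] M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege. Stable low-rank matrix recovery via null space properties. arXiv:1507.07184.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

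[14] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16 (2011).
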